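\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\rk}{rk}

\begin{document}
\title{Timely Broadcasting to Many Users with Independent Erasures: Near Capacity, Scalar Linear Coding Loses Its First-Order Age Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tradeoff between age of information (AoI) and rate is proved for the $M$-user broadcast packet erasure channel with feedback and independent erasures. Consider a symmetric network with a fixed erasure probability $\epsilon\in(0,1)$ and a new packet for every user in every slot, and let $M\to\infty$. The sum capacity is $1-\Theta(1/M)$. Among all feedback-adaptive scalar linear network codes over fields of size polynomial in $M$, the optimal AoI at a sum rate $R$ below capacity is asymptotic to $M/(2(1-\epsilon))$ if $1-R=o(1/\ln^2M)$, and to $M/2$ if $1-R=\omega(1/\ln M)$. The first value is that of uncoded scheduling, so operating near capacity costs the entire first-order coding gain in AoI. For linear codes that send each packet uncoded before combining it, the transition occurs at $1-R=\Theta(1/\ln M)$. The lower bound holds for all arrival rates, for unequal but comparable weights, and for unequal erasure probabilities bounded away from $0$ and $1$.
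\end{abstract}

\section{Introduction}
A downlink in the Internet of Things often has two duties. It should keep each receiver up to date, and it should deliver as much data as the channel allows. Network coding can help with either duty. This paper asks whether one code can give the full benefit in both.

Freshness is quantified by the {\it Age of Information (AoI)} \cite{kaul}. For uncoded scheduling over erasure links, \cite{kadota} gives a lower bound on AoI and shows that round robin with retransmissions is optimal in symmetric networks. Throughput constraints are added in \cite{kadota2}. For the broadcast packet erasure channel (BPEC) with feedback, \cite{chen19} shows that XORing overheard packets can lower the AoI of two users. Chen, Liu, Wang and Saeedi Bidokhti \cite{chen21} pose the problem of minimizing AoI under rate constraints for $M$ users. Their simulations of a max-weight policy indicate that the benefit of coding grows with $M$, and that AoI grows with the required rate. Their lower bounds, however, do not increase with the rate. They therefore leave open whether the tradeoff is a feature of one policy or persists for better codes.

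On the rate side, the capacity of the symmetric BPEC with independent erasures is known and is achieved by linear network coding \cite{wang,gatzianas}. Repairing a batch of uncoded transmissions is an index coding problem \cite{birk,baryossef} on a random graph, and \cite{tajbakhsh} estimates the cost of such repairs through cliques. Golovnev, Regev and Weinstein \cite{grw} prove that scalar linear index codes for a random graph of constant density on $M$ vertices, over fields of polynomial size, have length $\Omega(M/\ln M)$. This is the converse closest to ours. It concerns a static problem in which the side information is uncoded and every user must be served. An encoder with feedback has more freedom. It may mix packets from the first slot on, shape the side information as it goes, and give up on packets after seeing the erasures.

The tradeoff we find has the following origin. Near capacity, almost every transmission must be independent of the earlier ones. The few remaining transmissions must then repair very many losses each. This is possible with a large backlog of lost packets, but old packets do not reduce AoI. We show that no scalar linear code, however it adapts, can make a significant share of these repairs while the packets are fresh.

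This paper makes three contributions, all for independent erasures and large $M$. (i) Every scalar linear policy over a field of polynomial size whose sum rate is $1-o(1/\ln^2M)$ obeys, to first order, the AoI lower bound for {\it uncoded} scheduling (Theorem~\ref{thm:lower}). This is the main result. (ii) For systematic policies, the same holds at sum rate $1-o(1/\ln M)$ if they are linear, and at sum rate $1-o(\ln M/M)$ with arbitrary nonlinear repairs. (iii) In symmetric networks with a new packet in every slot, adaptations of known codes give matching upper bounds (Theorem~\ref{thm:upper}). The optimal AoI of linear policies thus rises by the factor $1/(1-\epsilon)$ as the required rate approaches capacity (Corollary~\ref{cor}). For non-systematic linear policies, we do not determine the optimal AoI when $1-R$ is between the orders $1/\ln^2M$ and $1/\ln M$.

\subsection{Notation}
We write $[m]=\{1,\ldots,m\}$, and $\subset$ allows equality. Throughout, $\F$ is a finite field and
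\begin{align*}
\Lambda=\ln(M|\F|).
\end{align*}
The entries of $b\in\F^T$ are $b(1),\ldots,b(T)$. For $\mc S\subset[T]$, $\F^{\mc S}$ is the subspace of vectors that vanish outside $\mc S$.

\section{System Model}
We use the model of \cite{chen21} with independent erasures. At the start of each slot, a packet for user $i\in[M]$ is generated with probability $\theta_i$, independently of the channel. We call $i$ the {\it owner} of this packet. Packets are strings of a fixed length over $\F$, and buffers are unlimited. In each slot the encoder broadcasts one string of the same length. User $i$ receives it with probability $p_i=1-\epsilon_i$, independently across users and slots. The encoder then learns who received it.

\subsection{Classes of Policies}
A policy selects, in each slot, which function of the generated packets to send. The selection may depend on the arrivals, all past feedback and the encoder's own randomness, but not on the packet contents. Users know the selections and cache everything they receive. A packet is {\it decoded} once the receptions of its owner determine it, whatever the packet contents are.

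\begin{definition}
A policy is {\it linear} if every transmission is an $\F$-linear combination of whole packets. A policy is {\it systematic} if every transmission is either an uncoded packet that was not sent before, or a {\it repair}, that is, an arbitrary function of packets already sent uncoded.
\end{definition}

Linear thus always means scalar linear. Linear policies may use coded caching, unbounded memory and unbounded decoding delay. The max-weight policy with uncoded caching of \cite{chen21} is both linear and systematic.

A slot of a linear policy is {\it redundant} if its combination lies in the span of the earlier ones. A slot of a systematic policy is redundant if it carries a repair. The two notions agree when both apply. In either case, the number of packets decoded by a given time is at most the number of non-redundant slots up to that time.

\subsection{Age and Rate}
Let $g_i(k)$ be the generation slot of the newest packet that user $i$ has decoded by the end of slot $k$, or $0$ if there is none. The AoI of user $i$ is $h_i(k)=k+1-g_i(k)$. With weights $\alpha_i$, the expected weighted AoI (EAoI) of a policy $\pi$ is
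\begin{align*}
J^\pi=\limsup_{K\to\infty}\frac1{MK}\sum_{k=1}^K\sum_{i=1}^M\alpha_i\E[h_i(k)].
\end{align*}
The rate $r_i^\pi$ is the lower limit, as $K\to\infty$, of $1/K$ times the expected number of packets of user $i$ decoded by slot $K$. As in \cite{chen21}, outdated packets count toward the rate. The sum rate is $R^\pi=\sum_ir_i^\pi\le1$.

Our benchmark is
\begin{align}\label{eq:J0}
J_0=\frac1{2M}\Big(\sum_{i=1}^M\sqrt{\alpha_i/p_i}\Big)^2,
\end{align}
the leading term of the lower bound for uncoded scheduling in \cite[Theorem~6]{kadota}.

We call the network {\it symmetric} if $\epsilon_i=\epsilon\in(0,1)$ and $\alpha_i=\theta_i=1$ for all $i$, and then write $p=1-\epsilon$. In this case $J_0=M/(2p)$, and the sum capacity is \cite{wang,gatzianas}
\begin{align}\label{eq:cap}
C_M=\frac{M}{\sum_{j=1}^M(1-\epsilon^j)^{-1}}=1-\Theta(1/M).
\end{align}
For $R<C_M$, define
\begin{align*}
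J_{\rm lin}(R)=\inf\{J^\pi:\ \pi\text{ linear},\ r_i^\pi\ge R/M\ \text{for all }i\}.
\end{align*}
Let $J_{\rm sys}(R)$ be the same infimum over linear systematic policies.

\section{Two Coding Policies}
We first record what known coding ideas achieve at the two ends of the tradeoff. The first policy sends new packets in round robin order, and runs the later phases of the capacity-achieving scheme of \cite{wang,gatzianas} in the background. The second repairs losses at once with a clique cover \cite{birk} of a random graph \cite{grimmett}.

\begin{theorem}\label{thm:upper}
In a symmetric network, there is a constant $c'=c'(\epsilon)$ such that the following hold for all large $M$ and every $\F$.
\begin{itemize}
\item[(a)] For every $R<C_M$,
\begin{align*}
J_{\rm sys}(R)\le\frac{M}{2(1-\epsilon)}+c'.
\end{align*}
\item[(b)] For every $R\le1-c'/\ln M$,
\begin{align*}
J_{\rm sys}(R)\le\frac M2\Big(1+\frac{c'}{\ln M}\Big).
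\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Lower Bound}
Both policies have sum rate tending to $1$, but only the second improves on the uncoded AoI. The main theorem shows that this difference cannot be avoided.

\begin{theorem}\label{thm:lower}
For every $\gamma\in(0,\frac12]$ and $\eta\in(0,1)$ there are $c>0$ and $M_0$, depending only on $\gamma$ and $\eta$, with the following property. Let $M\ge M_0$, $\epsilon_i\in[\gamma,1-\gamma]$ and $\alpha_i\in[\gamma,1]$, and let the arrival rates be arbitrary. Then
\begin{align*}
J^\pi\ge(1-\eta)J_0
\end{align*}
in each of the following cases:
\begin{itemize}
\item[(a)] $\pi$ is linear and $R^\pi\ge1-c/\Lambda^2$;
\item[(b)] $\pi$ is linear and systematic, and $R^\pi\ge1-c/\Lambda$;
\item[(c)] $\pi$ is systematic and $R^\pi\ge1-c(\ln M)/M$.
\end{itemize}
\end{theorem}
\begin{proof}
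See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor}
Consider symmetric networks with fixed $\epsilon$, $|\F|\le M^{O(1)}$ and $R=R(M)<C_M$. As $M\to\infty$,
\begin{align*}
\frac{J_{\rm lin}(R)}{M}&\to
\begin{cases}\frac1{2(1-\epsilon)}&\text{if }(1-R)\ln^2M\to0,\\[1mm]
\frac12&\text{if }(1-R)\ln M\to\infty,\end{cases}\\
\frac{J_{\rm sys}(R)}{M}&\to
\begin{cases}\frac1{2(1-\epsilon)}&\text{if }(1-R)\ln M\to0,\\[1mm]
\frac12&\text{if }(1-R)\ln M\to\infty.\end{cases}
\end{align*}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\begin{remark}
If $1-R^\pi=O(1/M)$, as at capacity, Theorem~\ref{thm:lower}(a) applies to all fields with $\ln|\F|=o(\sqrt M)$.
\end{remark}

Theorem~\ref{thm:lower} follows from a bound on timely deliveries. Fix an integer $n\ge2$ and a {\it window} of $T=nM$ consecutive slots. A packet is {\it fresh} if it is generated in the window. Let $N_i$ be the number of fresh packets of user $i$ decoded within the window, and let $\rho$ be the number of redundant slots in the window.

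\begin{proposition}\label{prop}
Let $\epsilon_i\in[\gamma,1-\gamma]$. There is $c_0=c_0(\gamma,n)>0$ such that the following holds. Put $\rho_0=c_0M/\Lambda^2$ for linear policies, $\rho_0=c_0M/\Lambda$ for linear systematic policies, and $\rho_0=c_0\ln M$ for systematic policies. With probability $1-o(1)$, either $\rho>\rho_0$, or there is a set $\mc E$ of at most $3M/n$ users such that
\begin{align}\label{eq:window}
\sum_{i\notin\mc E}\frac{N_i}{p_i}\le T+\frac{5M}{\gamma}.
\end{align}
The $o(1)$ term depends only on $\gamma$, $n$ and $M$, and vanishes as $M\to\infty$.
\end{proposition}
\begin{proof}
See Appendices~\ref{app:lemmas} and~\ref{app:prop}.
\end{proof}

Inequality \eqref{eq:window} says that a timely delivery to user $i$ costs about $1/p_i$ slots, just as it does without coding. To prove it, we attach to almost every timely packet one slot that its owner must have received, and we show that this slot can be named {\it before} its erasures occur.

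Naming it takes advice about the future, so the task is to make the advice short. We first set aside $O(\rho\Lambda)$ slots, among which the linear dependencies between transmissions have many disjoint information sets (Lemma~\ref{lem:bases}). Next, the late part of most decoding vectors must be sparse, since otherwise a short description would forecast too many receptions. These parts therefore avoid one of the information sets (Lemma~\ref{lem:sparse}). This step is a causal version of an idea of \cite{grw}, which encodes a low-rank matrix by sparse row and column bases. After it, $O(\rho\Lambda)$ hints of $O(\ln M)$ bits each suffice to name the slots. So little advice cannot bias the receptions noticeably (Lemma~\ref{lem:hints}).

\section{Discussion}
\subsection{Benefits of Coding}
In a large symmetric network, linear coding can multiply the sum rate by about $1/(1-\epsilon)$ and divide the EAoI by the same factor. To first order, the two gains are compatible. The conflict lies in the lower-order term of the rate. By \eqref{eq:cap}, capacity is only $\Theta(1/M)$ below $1$. By Theorem~\ref{thm:lower}, a linear policy over a field of polynomial size that beats $J_0$ by a constant factor must stay $\Omega(1/\ln^2M)$ below $1$. The tradeoff occurs although all users are identical, so it is not caused by competition between their requirements.

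\subsection{Limits of the Result}
The results are asymptotic, and we have not optimized $c$ or $M_0$. They do not apply to the small networks simulated in \cite{chen21}, or to dependent erasures. Non-systematic codes that are nonlinear, or that split packets, are not covered. The second factor $\Lambda$ in Theorem~\ref{thm:lower}(a) arises because many packets can depend on one of the slots set aside. We do not know whether this factor is necessary.

\section{Conclusion}
For many users with independent erasures, scalar linear network codes over fields of polynomial size have no first-order AoI advantage over the uncoded bound once their sum rate is $1-o(1/\ln^2M)$. In symmetric networks, the optimal AoI of these codes near capacity is asymptotically $1/(1-\epsilon)$ times its unconstrained value. The age-rate tradeoff observed in \cite{chen21} therefore holds for this whole class of codes in large networks.

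\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\noindent{\bf Part (a)}. Some slots are designated {\it direct}. A pointer cycles through the users. In a direct slot, the encoder sends the packet just generated for the user $i$ at the pointer, and advances the pointer if $i$ receives it. This transmission has {\it type} $\{i\}$. A block consists of $NM$ direct slots, together with the repairs described next. In the rate analysis, $M$ is fixed and $N\to\infty$.

Each block has one pool for every $\mc U\subset[M]$ with $|\mc U|\ge2$. A transmission of type $\mc U$ whose set of receivers is $\mc S\not\subset\mc U$ is added to pool $\mc U\cup\mc S$. Put $e_{\mc U}=\epsilon^{M-|\mc U|+1}$. Define $t_{\{i\}}=1$ and, for $|\mc U|\ge2$ and $i\in\mc U$,
\begin{align}\label{eq:rec}
t_{\mc U}(1-e_{\mc U})=\sum_{\mc U':\,i\in\mc U'\subsetneq\mc U}t_{\mc U'}\,p^{|\mc U\setminus\mc U'|}e_{\mc U}.
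\end{align}
By symmetry, $t_{\mc U}>0$ depends only on $|\mc U|$. Fix $\zeta>0$. Taking the pools in order of increasing $|\mc U|$, the encoder sends $\lceil(1+\zeta)^{|\mc U|-1}t_{\mc U}N\rceil$ independent uniformly random linear combinations of pool $\mc U$. These have type $\mc U$.

User $i$ recovers the pools $\mc U\ni i$ in order of decreasing $|\mc U|$. The following counts hold with probability tending to $1$, by the law of large numbers. Each user has $N+o(N)$ direct slots. The members of pool $\mc U$ that $i$ missed have types $\mc U'$ with $i\in\mc U'\subsetneq\mc U$. By \eqref{eq:rec}, their number is at most
\begin{align*}
(1+\zeta)^{|\mc U|-2}t_{\mc U}(1-e_{\mc U})N+o(N).
\end{align*}
User $i$ knows a transmission of type $\mc U$ if it received it, or if a user outside $\mc U$ did, since the transmission then lies in a pool already recovered. This event has probability $1-e_{\mc U}$. Hence the random equations outnumber the unknowns by $\Omega(N)$, and they determine pool $\mc U$ with probability tending to $1$. User $i$ thus decodes each of its packets that anyone received, which is $(1-\epsilon^M)N-o(N)$ packets.

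To find the block length, sum \eqref{eq:rec} over $\{i\}\subsetneq\mc U\subset[i]$, add $t_{\{i\}}(1-e_{\{i\}})=1-\epsilon^M$, and use
\begin{align*}
\sum_{\mc U:\,\mc U'\subsetneq\mc U\subset[i]}p^{|\mc U\setminus\mc U'|}e_{\mc U}=\epsilon^{M-i+1}-e_{\mc U'}.
\end{align*}
This gives $(1-\epsilon^{M-i+1})\sum_{\mc U:\,i\in\mc U\subset[i]}t_{\mc U}=1-\epsilon^M$. Grouping the nonempty sets by their largest element, we get $\sum_{\mc U}t_{\mc U}=(1-\epsilon^M)M/C_M$. So for small $\zeta$ and large $N$, every user has rate at least $R/M$, and the block length is $\nu NM$ with $1\le\nu\le1/C_M$.

Place the $j$th direct slot at time $\lceil\nu j\rceil$. Use the gaps among the direct slots of each block for the repairs of the previous block. The numbers of direct slots between successive direct deliveries to one user are i.i.d. Each is distributed as a sum $Y$ of $M$ independent geometric variables, with $\E[Y]=M/p$ and $\E[Y^2]=(M^2+M\epsilon)/p^2$. A direct delivery resets the age to $1$, and the next one comes within $\nu Y+1$ slots. By the renewal-reward theorem and $\nu=1+O(1/M)$,
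\begin{align*}
J^\pi\le\frac{\E[(\nu Y+1)(\nu Y+2)]}{2\E[Y]}=\frac M{2p}+O(1).
\end{align*}

\noindent{\bf Part (b)}. Split the users into groups of sizes between $\lfloor\sqrt M\rfloor$ and $2\lfloor\sqrt M\rfloor$. A frame serves the groups in turn. For a group of size $m$, first send each member its newest packet uncoded. Join two members if each received the other's packet. The edges are independent and have probability $p^2$.

By the Chernoff and union bounds, except with probability $2^me^{-\Omega(m^{4/3})}$, every set of $s\ge m^{2/3}$ members contains one with at least $p^2s/4$ neighbors in the set. Passing repeatedly to such neighborhoods finds a clique of size $\Omega(\ln m)$ in every set of at least $m/\ln m$ members. The group can therefore be partitioned into at most $g=\lceil c_1m/\ln m\rceil$ cliques, counting singletons, where $c_1$ depends only on $\epsilon$.

Form the sum of the packets in each clique. Send $\lceil4g/p\rceil$ random linear combinations of these sums, or idle for that long if no such partition exists. Except with probability $e^{-\Omega(g)}$, a given member receives at least $2g$ combinations and recovers all the sums. It then subtracts the other packets of its clique and obtains its own.

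The frame has a fixed length $F=M(1+O(1/\ln M))$. In each frame, independently, a given user decodes a packet within $O(\sqrt M)$ slots of its generation with probability at least $1-1/M$. Hence $r_i^\pi\ge(1-1/M)/F$ and $J^\pi\le F/2+O(\sqrt M)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix an integer $n\ge36/(\gamma\eta)$ and cut time into windows of $T=nM$ slots. The slots in which user $i$ decodes a fresh packet split a window into at most $N_i+1$ intervals, each starting at such a slot or at the start of the window. In the $j$th slot of an interval, the age is at least $j$. So the sum of $h_i$ over the window is at least $T^2/(2(N_i+1))$.

Let $\bar J$ be the average of $\frac1M\sum_i\alpha_ih_i$ over the window. For any $\mc E\subsetneq[M]$, the Cauchy-Schwarz inequality gives
\begin{align}\label{eq:cs}
\bar J\ge\frac T{2M}\cdot\frac{\big(\sum_{i\notin\mc E}\sqrt{\alpha_i/p_i}\big)^2}{\sum_{i\notin\mc E}(N_i+1)/p_i}.
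\end{align}
Suppose that \eqref{eq:window} holds with $|\mc E|\le3M/n$. The last denominator is then at most $T+6M/\gamma$. Each $\sqrt{\alpha_i/p_i}$ lies in $[\sqrt\gamma,1/\sqrt\gamma]$, so $\mc E$ accounts for at most a fraction $3/(\gamma n)$ of the sum in \eqref{eq:J0}. Therefore
\begin{align*}
\bar J\ge\Big(1-\frac{12}{\gamma n}\Big)J_0\ge\Big(1-\frac\eta3\Big)J_0.
\end{align*}

The expected fraction of redundant slots has upper limit at most $1-R^\pi$. Put $c=\eta c_0/(3n)$. By Markov's inequality, in each of the three cases, the expected fraction of windows with $\rho>\rho_0$ has upper limit at most $(1-R^\pi)T/\rho_0\le\eta/3$. Choose $M_0$ so that the $o(1)$ term in Proposition~\ref{prop} is at most $\eta/3$. Then $J^\pi\ge(1-2\eta/3)(1-\eta/3)J_0\ge(1-\eta)J_0$. \hfill$\square$

\section{Three Lemmas}\label{app:lemmas}
\subsection{Disjoint Spanning Sets along a Sequence}
We use the Rado-Horn theorem \cite{horn,rado}: a finite family of vectors can be partitioned into $L$ linearly independent subfamilies if every subfamily has at most $L$ times as many members as its rank.

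\begin{lemma}\label{lem:bases}
Let $v_1,\ldots,v_m$ lie in a space of dimension $d$, and let $L$ be a positive integer. There are sets $\mc B_1\subset\cdots\subset\mc B_m$ with $\mc B_j\subset[j]$, and disjoint sets $\mc I_1,\ldots,\mc I_L\subset\mc B_m$, such that:
\begin{itemize}
\item[(i)] the set $\{j:j\notin\mc B_j\}\cup\mc I_1\cup\cdots\cup\mc I_L$ has at most $Ld$ elements;
\item[(ii)] for all $j$ and $l$, the vectors indexed by $\mc I_l\cap\mc B_j$ span those indexed by $\mc B_j$.
\end{itemize}
\end{lemma}
\begin{proof}
Process the indices in order. Maintain a set $\mc B$, the sets $\mc I_l$ and a waiting set, all initially empty. For a set $\mc Q$ of waiting indices, let $\rk\mc Q$ be its rank modulo the span of $\mc B$. We ensure that after each step $|\mc Q|<L\rk\mc Q$ for every nonempty waiting $\mc Q$.

In step $j$, if $v_j$ is in the span of $\mc B$, add $j$ to $\mc B$. Otherwise let $j$ wait. All waiting sets now satisfy $|\mc Q|\le L\rk\mc Q$. Suppose equality holds for a nonempty $\mc Q$. By the Rado-Horn theorem, $\mc Q$ splits into $L$ sets that are independent modulo $\mc B$, and by counting, each is a basis of $\mc Q$ modulo $\mc B$. Add the $l$th of them to $\mc I_l$, and move $\mc Q$ into $\mc B$. Any set $\mc Q'$ that still waits satisfies, in terms of the old ranks,
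\begin{align*}
|\mc Q'|=|\mc Q\cup\mc Q'|-|\mc Q|\le L\big(\rk(\mc Q\cup\mc Q')-\rk\mc Q\big).
\end{align*}
So the weak inequalities persist. Repeat until equality holds for no nonempty set, and let $\mc B_j$ be the resulting $\mc B$.

Property (ii) holds by construction. Moving $\mc Q$ raises the rank of $\mc B$ by $|\mc Q|/L$, and the final waiting set has size at most $L$ times its rank modulo $\mc B$. Thus at most $Ld$ indices ever wait, which gives (i).
\end{proof}

\subsection{The Linear Algebra of a Window}
Number the slots of the window $1,\ldots,T$. Condition on all arrivals, the encoder's randomness and the erasures before the window. The selection in slot $t$ is then determined by the erasures in slots $1,\ldots,t-1$. There are at most $MT$ fresh packets. From now on $M$ is large in terms of $\gamma$ and $n$, and
\begin{align*}
W=\lceil40n^3\Lambda/\gamma\rceil,\quad L=nW,\quad \kappa=\frac{\gamma^2M}{8n^3\ln M}.
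\end{align*}

Let the policy be linear. Regard the packets as basis vectors, and work modulo the span of the transmissions before the window. The fresh packets remain linearly independent. Let $y_t$ be the vector sent in slot $t$, and put
\begin{align*}
\phi(b)=\sum_{t=1}^Tb(t)y_t\quad(b\in\F^T),\qquad\mc D=\ker\phi.
\end{align*}
Then $\dim\mc D=\rho$. For each fresh packet $x$ decoded within the window, choose a {\it decoding vector} $b_x$ with $\phi(b_x)=x$ that is nonzero only in slots received by the owner of $x$. There are at most $T$ such packets.

Apply Lemma~\ref{lem:bases} to the linear functionals $d\mapsto d(t)$ on $\mc D$, in the order $t=T,T-1,\ldots,1$. We obtain sets $\mc A_1\supset\cdots\supset\mc A_T$ with $\mc A_t\subset\{t,\ldots,T\}$, a set $\mc H\subset[T]$, and disjoint sets $\mc I_1,\ldots,\mc I_L\subset\mc H$. They satisfy
\begin{align}\label{eq:H}
|\mc H|\le L\rho,\qquad t\in\mc A_t\ \text{ for all }t\notin\mc H,
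\end{align}
and, for all $d\in\mc D$, $l\in[L]$ and $t\in[T]$,
\begin{align}\label{eq:info}
d=0\text{ on }\mc I_l\cap\mc A_t\quad\Longrightarrow\quad d=0\text{ on }\mc A_t.
\end{align}
These objects depend on the erasures of the entire window. The next two lemmas account for this by union bounds.

\begin{lemma}\label{lem:sparse}
With probability $1-o(1)$, the following holds for all choices of $\mc X$, $\mc U$ and $\sigma$. Let $\mc X$ be a set of fresh packets decoded within the window, with at most $n^2$ per user. Let $\mc U\subset\F^T$ be a subspace of dimension at most $M/(2L)$, and let $\sigma:\mc X\to[T]$ satisfy
\begin{align}\label{eq:sigma}
b_x\in\F^{[\sigma(x)]}+\mc U\qquad\text{for all }x\in\mc X.
\end{align}
Then there is $l\in[L]$ such that $b_x$ vanishes on $\mc I_l\cap\mc A_{\sigma(x)}$ for all but at most $2M$ packets $x\in\mc X$.
\end{lemma}
\begin{proof}
Call $x$ {\it heavy} if $b_x$ has at least $W$ nonzero entries in $\mc A_{\sigma(x)}$. The other packets have at most $TW=LM$ such entries in total, so some $\mc I_l$ contains at most $M$ of those entries. It suffices to show that, with probability $1-o(1)$, no choice of $\mc X,\mc U,\sigma$ has $M$ heavy packets. Suppose that some choice does.

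\noindent{\bf Step 1: a short description}. List the heavy packets as $x_1,\ldots,x_m$, $m\ge M$, with $\sigma$ nondecreasing. By \eqref{eq:sigma}, choose $u_x\in\mc U$ with $b_x-u_x\in\F^{[\sigma(x)]}$. Apply Lemma~\ref{lem:bases} to $u_{x_1},\ldots,u_{x_m}$, identifying indices with packets. Call the chain $\mc B_j$ and the disjoint sets $\mc P_1,\ldots,\mc P_L$. For $x\in\mc B_m$, let $j$ be least with $x\in\mc B_j$, and put $s(x)=\sigma(x_j)\ge\sigma(x)$.

Call a pair $(x,t)$ {\it active} if $x\in\mc B_m$, $t\in\mc A_{s(x)}$ and $b_x(t)\ne0$. Let $w$ be the number of active pairs. By Lemma~\ref{lem:bases}(i), all but at most $M/2$ heavy packets lie in $\mc B_m$ and have $s(x)=\sigma(x)$. Hence
\begin{align}\label{eq:w}
w\ge MW/2.
\end{align}
Choose $\mc P$ among the $\mc P_l$ so that at most $w/L$ active pairs have $x\in\mc P$. Choose $\mc I$ among the $\mc I_l$ so that at most $w/L$ active pairs have $t\in\mc I$. By Lemma~\ref{lem:bases}(ii), for each $x\in\mc B_m$, $u_x$ is a combination of the $u_z$ with $z\in\mc P$ and $s(z)\le s(x)$. With the same coefficients,
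\begin{align}\label{eq:rep}
b_x=a+\sum_{z\in\mc P:\,s(z)\le s(x)}\lambda_zb_z,\qquad a\in\F^{[s(x)]}.
\end{align}

The {\it description} consists of the chain $(\mc A_t)$, the sets $\mc I$, $\mc B_m$ and $\mc P$, the map $s$, and the positions and values $b_x(t)$ of the active pairs with $x\in\mc P$ or $t\in\mc I$. The chain has at most $(T+1)^T$ possibilities, $\mc I$ has at most $2^T$, and $(\mc B_m,\mc P,s)$ has at most $(2MT^2+1)^T$. The product is at most $M^{5T}$. The listed entries then have at most $(T^2|\F|)^{2w/L}\le e^{6\Lambda w/L}$ possibilities. By \eqref{eq:w} and the choice of $W$ and $L$, both $5T\ln M$ and $6\Lambda w/L$ are at most $\gamma w/(4n^2)$. So at most $e^{\gamma w/(2n^2)}$ descriptions can arise with a given $w$.

\noindent{\bf Step 2: a causal forecast}. A fixed description defines the following rule. At the start of slot $t$, the vectors $y_1,\ldots,y_t$ are known. For each $x\in\mc B_m$ with $s(x)=t$, look for $a\in\F^{[t]}$ and scalars $\lambda_z$, indexed by $z\in\mc P$ with $s(z)\le t$, such that
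\begin{align*}
x&=\phi(a)+\sum_z\lambda_zz,\\
b&:=a+\sum_z\lambda_zb_z\ \text{ agrees with $b_x$ on }\mc I\cap\mc A_t.
\end{align*}
The description supplies $b_z$ on $\mc A_{s(z)}\supset\mc A_t$, and $b_x$ on $\mc I\cap\mc A_t$. The rule can therefore test both conditions and compute $b$ on $\mc A_t$. If there is a solution, it takes the first one in a fixed order. It then forecasts that the owner of $x$ will receive every slot $t'\in\mc A_t$ with $b(t')\ne0$. All these slots satisfy $t'\ge t$.

For the description built in Step 1, a solution exists by \eqref{eq:rep}. Any solution has $b-b_x\in\mc D$, so $b=b_x$ on $\mc A_t$ by \eqref{eq:info}. The rule thus finds exactly the active pairs. Since each user owns at most $n^2$ of the packets, it makes forecasts for at least $w/n^2$ distinct user-slot pairs, and all are correct.

\noindent{\bf Step 3: the union bound}. For a fixed description, every forecast is made before the erasures of its slot are drawn. Revealing the forecast receptions in time order, each occurs with conditional probability at most $1-\gamma$. So the probability of at least $w/n^2$ forecasts, all correct, is at most $e^{-\gamma w/n^2}$. The total probability is at most $\sum_{w\ge M/2}e^{-\gamma w/(2n^2)}=o(1)$.
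\end{proof}

\subsection{Critical Slots}
A {\it hint} is a pair $(z,t_z)$ of a fresh packet and a slot in $[T]$. Given a list of hints, let $\mc V_t$ be the span of $y_1,\ldots,y_t$ and the hinted packets $z$ with $t_z\le t$. The {\it critical slot} of a fresh packet $x$ is the least $t\in[T]$ with $x\in\mc V_t$, if there is one. Call $x$ {\it lucky} if it has a critical slot and its owner receives that slot.

\begin{lemma}\label{lem:hints}
With probability $1-o(1)$, the following holds for every list of at most $\kappa$ hints. If user $i$ has $\ell_i$ lucky packets, then, after removing at most $2M/n$ users, $\sum_i\ell_i/p_i\le T+2M$.
\end{lemma}
\begin{proof}
Fix a list. At most $\dim\mc V_T\le T+M\le2T$ packets have a critical slot. Remove the users with more than $n^2$ such packets. There are at most $2M/n$ of them.

Let $m_i(t)$ be the number of packets of user $i$ with critical slot $t$, replaced by $0$ if it exceeds $n^2$. It is determined before the erasures of slot $t$, and $\sum_{i,t}m_i(t)^2\le2n^3M$. Let $S_i(t)$ indicate that user $i$ receives slot $t$, and put
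\begin{align*}
Z=\sum_{i,t}m_i(t)\big(S_i(t)/p_i-1\big).
\end{align*}
Applying Hoeffding's lemma slot by slot gives, for $\lambda>0$,
\begin{align*}
\E\Big[\exp\Big(\lambda Z-\frac{\lambda^2}{8\gamma^2}\sum_{i,t}m_i(t)^2\Big)\Big]\le1.
\end{align*}
With $\lambda=2\gamma^2/n^3$, we get $\Pr(Z\ge M)\le e^{-\gamma^2M/n^3}$. The number of lists is at most $(MT^2+1)^\kappa\le M^{4\kappa}=e^{\gamma^2M/(2n^3)}$. So with probability $1-o(1)$, $Z<M$ for every list. The sum of $\ell_i/p_i$ over the remaining users is at most $Z+\sum_{i,t}m_i(t)\le T+2M$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
We keep the conditioning and notation of Appendix~\ref{app:lemmas}. Since $\sum_iN_i\le T$, at most $M/n$ users have $N_i>n^2$. Let $\mc X$ be the set of fresh packets that the other users decode within the window. Assume $\rho\le\rho_0$. Outside an event of probability $o(1)$, we will find a list of at most $\kappa$ hints for which all but at most $3M$ packets of $\mc X$ are lucky. Lemma~\ref{lem:hints} then gives \eqref{eq:window}, because $T+2M+3M/\gamma\le T+5M/\gamma$.

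\noindent{\bf Case 1: linear policies}. Since $L=O(\Lambda)$ and $\Lambda\ge\ln M$, a small enough $c_0$ ensures
\begin{align*}
(L+1)\rho\le\frac M{2L},\qquad L\rho\le\kappa\le M.
\end{align*}
Put $\mc U=\F^{\mc H}+\mc D$, and let $\sigma(x)$ be the least $t\in[T]$ with $b_x\in\F^{[t]}+\mc U$. By \eqref{eq:H}, Lemma~\ref{lem:sparse} applies. Let $\mc I=\mc I_l$ be the set it provides, and discard its at most $2M$ exceptional packets. Discard also the packets with $b_x\in\F^{\mc H}$. These are linearly independent elements of $\phi(\F^{\mc H})$, so there are at most $|\mc H|\le M$ of them. Call the remaining set $\mc X_0$.

For $x\in\mc X_0$, let $\tau(x)$ be the last slot outside $\mc H$ in which $b_x$ is nonzero. The owner of $x$ receives this slot. Also,
\begin{align}\label{eq:tau}
b_x\in\F^{[\tau(x)]}+\F^{\mc H},\qquad\text{so }\ \sigma(x)\le\tau(x).
\end{align}
Go through $\mc X_0$ in nondecreasing order of $\tau$. Add the hint $(z,\tau(z))$ whenever the restriction of $b_z$ to $\mc H$ is outside the span of the earlier restrictions. There are at most $|\mc H|\le\kappa$ hints. We claim that the critical slot of every $x\in\mc X_0$ is $\tau(x)$, so that $x$ is lucky.

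By construction, $b_x$ agrees on $\mc H$ with a combination $\sum_z\lambda_zb_z$ over hinted packets with $\tau(z)\le\tau(x)$. By \eqref{eq:tau}, the difference lies in $\F^{[\tau(x)]}$. Applying $\phi$ shows that $x\in\mc V_{\tau(x)}$.

Now suppose that $x\in\mc V_t$ with $1\le t<\tau(x)$. Then $x=\phi(b)$ for some
\begin{align*}
b=a+\sum_{z\text{ hinted}:\,\tau(z)\le t}\lambda_zb_z,\qquad a\in\F^{[t]}.
\end{align*}
We have $b\in\F^{[t]}+\F^{\mc H}$ and $b_x-b\in\mc D$, so $\sigma(x)\le t$. Each $z$ in the sum also has $\sigma(z)\le t$. Since the sets $\mc A_t$ decrease, $b_x$ and all these $b_z$ vanish on $\mc I\cap\mc A_{t+1}$. So does $a$. By \eqref{eq:info}, $b_x=b$ on $\mc A_{t+1}$. By \eqref{eq:H}, this set contains $\tau(x)$. But $b_x(\tau(x))\ne0$, while $b(\tau(x))=0$ because $\tau(x)\notin[t]\cup\mc H$. This contradiction proves the claim.

\noindent{\bf Case 2: linear systematic policies}. A small enough $c_0$ ensures $\rho\le M/(2L)$, and so $|\mc H|\le M$. Use no hints. The critical slot of $x$ is then the slot $\sigma(x)$ in which it is first sent uncoded. Let $d_x$ be $b_x$ minus the unit vector at $\sigma(x)$. Then $d_x\in\mc D$, so Lemma~\ref{lem:sparse} applies with $\mc U=\mc D$.

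Discard its at most $2M$ exceptions. Discard also the packets with $\sigma(x)\in\mc H$, of which there are at most $M$ because $\sigma$ is injective. For any remaining $x$, we have $\sigma(x)\notin\mc I_l$, so $d_x$ vanishes on $\mc I_l\cap\mc A_{\sigma(x)}$. By \eqref{eq:info} and \eqref{eq:H}, $d_x(\sigma(x))=0$. Hence $b_x(\sigma(x))=1$, and $x$ is lucky.

\noindent{\bf Case 3: systematic policies}. Define the critical slot of a fresh packet as the slot of the window, if any, in which it is first sent uncoded. The proof of Lemma~\ref{lem:hints} still applies. It needs only that critical slots are known before their erasures and that at most $T+M$ packets have one. We show that fewer than $M$ packets of $\mc X$ are unlucky, using the acyclic subgraph argument of \cite{baryossef}.

By the Chernoff and union bounds, except with probability $2^{M+T}e^{-\gamma M^{4/3}/8}$, any $m\ge M^{2/3}$ users and any $m$ slots of the window have at least $\gamma m^2/2$ erasures between them. Suppose that $M$ packets of $\mc X$ are unlucky, and keep at least $M/n^2$ of them with distinct owners. Among any $m\ge M^{2/3}$ of these packets, there is one whose owner missed the critical slots of at least $\gamma m/4$ others. Select it, keep only those others, and repeat. This yields packets $x_1,\ldots,x_\ell$ with
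\begin{align*}
\ell\ge\frac{\ln(M^{1/3}/n^2)}{\ln(4/\gamma)}>c_0\ln M
\end{align*}
for small enough $c_0$, such that the owner of $x_j$ missed the critical slots of $x_j,\ldots,x_\ell$.

Fix the contents of all other packets. Everything the owner of $x_j$ has received by the end of the window is determined by $x_1,\ldots,x_{j-1}$ and the $\rho$ repairs in the window. These repairs therefore determine $x_1,\ldots,x_\ell$ in turn. Hence $\rho\ge\ell>\rho_0$, a contradiction. \hfill$\square$

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Here $\Lambda=\Theta(\ln M)$, $J_0=M/(2(1-\epsilon))$ and $J_{\rm lin}\le J_{\rm sys}$. The two limits equal to $1/(2(1-\epsilon))$ follow from Theorem~\ref{thm:upper}(a) and Theorem~\ref{thm:lower}(a),(b), since $\eta$ is arbitrary.

For the other two limits, Theorem~\ref{thm:upper}(b) gives the upper bound. The lower bound $M/2$ is that of \cite{chen21}. It also follows from Appendix~\ref{app:lower}: since $\sum_iN_i\le T$, every window of length $T$ satisfies
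\begin{align*}
\bar J\ge\frac T{2M}\sum_{i=1}^M\frac1{N_i+1}\ge\frac{TM}{2(T+M)},
\end{align*}
and we may let $T\to\infty$. \hfill$\square$

\end{document}
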